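# Noise-Growth Thresholds for Differentially Private Bipartite Consensus over Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the privacy noise may grow in bipartite consensus. The graph is fixed, known, undirected, connected and structurally balanced. Each agent broadcasts its state plus Laplace noise of scale $b(k)$. Controllers may be nonlinear, have memory and use unbounded inputs, but they do not read their own noise. Earlier strong consensus results require $\sum_k b^{-2}(k)=\infty$. We prove that unbiased almost-sure consensus is achievable if and only if this series diverges or the graph has an odd cycle.

Without odd cycles, divergence is also the exact condition for mean-square consensus. For $b(k)\asymp k^\gamma$ with $0\le\gamma<1/2$, the optimal error is then $\exp(-\Theta(k^{1-2\gamma}))$, in place of the known $O(k^{2\gamma-1})$. With an odd cycle, mean-square consensus tolerates noise as large as a tower of $k/2$ exponentials, and the error decays like the reciprocal of such a tower. The factor $1/2$ is optimal for noise scales bounded away from zero on graphs without cycles of length 3 or 5. With $b(0)=\delta/\epsilon$, all our controllers are $\epsilon$-differentially private over the infinite horizon, and the variance of the limit is arbitrarily close to $2\delta^2/(N\epsilon^2)$.

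**Index Terms.** Bipartite consensus, differential privacy, signed graph, growing noise, fundamental limits.

## I. Introduction

In a structurally balanced network with cooperative and competitive links, the agents can agree on a value up to sign [1]. Their messages, however, reveal their initial states. Differential privacy [2] limits this disclosure by adding noise, and the noise in turn obstructs agreement.

The first private consensus algorithms used geometrically decaying noise [3], [4]. Nozari, Tallapragada and Cortés [4] showed that the best variance in their class is $2\delta^2/(N\epsilon^2)$, attained by a single initial perturbation. Wang, Ke and Zhang [5] showed that the noise may increase. They obtained mean-square and almost-sure bipartite consensus with step-sizes $\alpha(k)$ that satisfy, among other conditions,

$$\sum_k\alpha(k)=\infty,\qquad \sum_k\alpha^2(k)b^2(k)<\infty. \tag{1}$$

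For $b(k)\asymp k^\gamma$, their rate theorem requires $\gamma<1/2$ and gives at best the mean-square error $O(k^{2\gamma-1})$. The recent extension to delays and directed graphs [6] also assumes (1) for strong consensus. By the Cauchy–Schwarz inequality, (1) forces $\sum_k b^{-2}(k)=\infty$. Is this restriction inherent in the problem, and must convergence under growing noise be slow?

This paper keeps the dynamics, messages and privacy notion of [5], and optimizes over the controller. The contributions are as follows.

- We give a necessary and sufficient condition for unbiased almost-sure consensus: $\sum_k b^{-2}(k)=\infty$, or the graph has an odd cycle. Under this condition, exact agreement is reached after a finite random time.
- On graphs without odd cycles, we give the exact condition for unbiased mean-square consensus. Under a regularity condition satisfied by all power laws, we determine the optimal error exponent up to a constant factor.
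- On graphs with an odd cycle, the noise tolerated in mean square and the reciprocal error are both towers of exponentials of height linear in $k$. Height $k/2$ is always achievable. For noise scales bounded away from zero, the coefficient $1/2$ is optimal when there is no cycle of length 3 or 5. The coefficient never exceeds 1, and it approaches 1 on large complete graphs.

Several ideas come from earlier work. Spending the privacy budget on the first message follows [4], and randomized rounding was used for consensus in [7]. Correcting rare errors by large pulses goes back to Schalkwijk and Kailath [8] and Zigangirov [9]. Gallager and Nakiboğlu [10] proved matching tower bounds for a Gaussian channel with ideal feedback. Kim, Lapidoth and Weissman [11] showed by a change of measure that noisy feedback permits only exponential decay, and Theorem 3.7 adapts that approach. In our setting no agent observes its own message, so feedback must be created by the network.

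The improvement has a price. Unlike the controllers of [5], [6], ours use the graph in their design and need memory. The tower constructions also use enormous, though rare, inputs. They show what is possible and are not meant as practical designs.

Section II states the problem, Section III contains the results and proofs, Section IV gives an example, and Section V concludes.

*Notation.* $\mathrm{Lap}(0,b)$ has density $e^{-|t|/b}/(2b)$. We write $[a]=\lfloor a+1/2\rfloor$. Thus $[n+a]=n+[a]$ for integers $n$, $[a]=0$ for $|a|<1/2$, and $|[a]|\le2|a|$. Set $\mathrm{Tow}(0)=1$, $\mathrm{Tow}(n+1)=e^{\mathrm{Tow}(n)}$, $\mathrm{Tow}(t)=\mathrm{Tow}(\lfloor t\rfloor)$, and $\log^*x=\min\{n:\mathrm{Tow}(n)\ge x\}$. The letters $c,C$ denote positive constants that may change between lines. They may depend on the graph, noise sequence, controller and initial state, but not on time or level indices.

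## II. Preliminaries and Problem Formulation

### A. Graph theory

Let $\mathcal G$ be an undirected signed graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}$, neighbor sets $\mathcal N_i$ and no self-loops.

**Assumption 2.1.** $\mathcal G$ is connected and structurally balanced. The latter means that there are $s_i\in\{1,-1\}$ with $s_is_ja_{ij}\ge0$ for all $i,j$.

A cycle is *odd* if it has an odd number of edges, regardless of their signs. A graph has no odd cycle exactly when its vertices can be colored with two colors so that neighbors differ.

**Lemma 2.1.** If $\mathcal G$ is connected and has an odd cycle, the agents can be numbered so that each $n\ge2$ has a *guide* $g(n)<n$ and a *relay* $\rho(n)$ adjacent to both $n$ and $g(n)$.

*Proof.* Every agent is reached from agent 1 by a walk of even length, since going around the odd cycle changes parity. Order the agents by the length of a shortest such walk. Take $g(n),\rho(n),n$ to be its last three vertices. ∎

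### B. Problem formulation

As in [5], the states and broadcast messages are

$$x_i(k+1)=x_i(k)+u_i(k),\qquad y_i(k)=x_i(k)+\omega_i(k),\qquad k\ge0, \tag{2}$$

where the $\omega_i(k)\sim\mathrm{Lap}(0,b(k))$ are independent and $b(k)>0$.

**Definition 2.1.** A *controller* specifies $u_i(k)$ as a measurable function of $x_i(0)$, a private random seed $\xi_i$, and the messages $y_j(t)$ with $j\in\mathcal N_i$, $t\le k$. The seeds are independent of each other and of the noises. The functions may depend on $\mathcal G$ and $b(\cdot)$.

This class contains the controller of [5]. As there, agent $i$ uses neither $\omega_i$ nor $y_i$.

**Definition 2.2.** A controller achieves *unbiased almost-sure bipartite consensus* if, for every initial state, there is a square-integrable $x^\star$ with $\mathbb Ex^\star=\frac1N\sum_is_ix_i(0)$ such that $x_i(k)\to s_ix^\star$ almost surely for all $i$. It achieves *unbiased mean-square bipartite consensus* if all states are square-integrable and the convergence holds in mean square.

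Put

$$w(k)=\frac1{b(k)(1+b(k))},\qquad I(k)=\sum_{t<k}w(t).$$

Then $I(\infty)=\infty$ if and only if $\sum_kb^{-2}(k)=\infty$. Indeed, both series diverge if $b(k)\le1$ infinitely often, and otherwise their terms are eventually comparable.

### C. Differential privacy

**Definition 2.3** ([4], [5]). Two initial states $v,v'$ are *$\delta$-adjacent* if they differ in one coordinate, by at most $\delta$. A controller is *$\epsilon$-differentially private* if $\mathbb P_v(y\in\mathcal O)\le e^\epsilon\,\mathbb P_{v'}(y\in\mathcal O)$ for all such $v,v'$ and all measurable sets $\mathcal O$ of infinite message sequences.

**Problems of interest.** For which $\mathcal G$ and $b(\cdot)$ is private unbiased consensus achievable, and at what rate?

## III. Main Result

Assumption 2.1 holds throughout. Replacing $(x_i,y_i,\omega_i)$ by $(s_ix_i,s_iy_i,s_i\omega_i)$ preserves (2), the noise law, adjacency and the class of controllers. We work in these coordinates, so all $s_i=1$. We describe a controller by the next state that it selects.

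### A. Algorithm

Both algorithms begin by giving agent 1 a lattice-valued estimate of the average.

**Aggregation.** Fix a gain $B>0$, a spacing $\Delta>0$, and a spanning tree rooted at agent 1. Let $p(i)$ and $d_i$ be the parent and depth of $i$. Put $D=\max_id_i$, $k_0=D+1$ and $t_i=k_0-d_i$. Assign to every agent $j$ one neighbor $q(j)$. Agent $i$ computes

$$\sigma_i=\sum_{j:\,q(j)=i}y_j(0)+\frac1B\sum_{j:\,p(j)=i}y_j(t_j).$$

Each $i\ne1$ sets $x_i(t_i)=B\sigma_i$. This is causal because its children transmit at time $t_i-1$. All other states at times $1,\dots,D$ are zero. With $\xi_1$ uniform on $[0,1)$, agent 1 computes

$$m=\Big\lfloor\frac{\sigma_1}{N\Delta}+\xi_1\Big\rfloor,\qquad x^\star=\Delta m. \tag{3}$$

**Algorithm 1** (for $I(\infty)=\infty$). Define

$$k_{r+1}=\min\{k:I(k)\ge2I(k_r)\},\qquad W_r=I(k_{r+1})-I(k_r).$$

Agent 1 holds $x^\star$ from time $k_0$ on. Every other agent starts with $x_i(k_0)=0$, keeps its state constant for $k_r\le k<k_{r+1}$, and sets

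$$x_i(k_{r+1})=\Delta\Big[\frac1{\Delta W_r}\sum_{k_r\le t<k_{r+1}}w(t)\,y_{p(i)}(t)\Big].$$

**Algorithm 2** (for graphs with an odd cycle). Number the agents as in Lemma 2.1, and call $g(n)\to\rho(n)\to n$ *link $n$*. *Frame* $r\ge0$ consists of the times $k_0+2r$ and $k_0+2r+1$. Choose numbers $T_\ell$ with

$$T_0\ge N,\qquad T_{\ell+1}\ge e^{T_\ell},\qquad T_r\ge b(k)\ \text{ for $k$ in frame $r$}. \tag{4}$$

In frame $r$, link $n$ has *level* $\ell=\ell(n,r)=r+N+1-n$. To *emit* an integer $a$ on this link, an agent adds the pulse $T_\ell^3a$ to its state for one time step if $|a|\le T_\ell^2$, and adds nothing otherwise. To *decode* a message $y$ is to compute $[y/T_\ell^3]$.

Agent 1 holds the constant register $R_1=M:=2m+1$, which is nonzero. For $n\ge2$, agents $n$ and $g(n)$ both keep a register $R_n$, initially 1. In each frame, all links perform the following steps in parallel.

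1. At the first time, $g(n)$ emits $R_{g(n)}$ if $R_n\ne R_{g(n)}$, and emits 0 otherwise.
2. At the second time, $\rho(n)$ emits the integer decoded from that message of $g(n)$.
3. Agents $n$ and $g(n)$ decode this message of $\rho(n)$. If the result is nonzero, they overwrite $R_n$ with it.

The state of agent $i$ is the sum of its pulses and its *baseline*. The baseline is $\Delta(R_i-1)/2$ truncated to $[-T_r,T_r]$, with $R_i$ taken at the start of the frame.

**Remark 3.1.** The guide and the receiver hear the same broadcast, so their copies of $R_n$ always coincide. The guide therefore knows exactly what the receiver believes, however large the noise is. The distinct levels allow all links to run at once.

### B. Convergence analysis

**Theorem 3.1.** For every $\eta>0$, there are $B$ and $\Delta$, independent of the initial state, such that

$$\mathbb Ex^\star=\frac1N\sum_ix_i(0),\qquad \mathrm{Var}(x^\star)\le\frac{2b^2(0)}N+\eta .$$

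Moreover, $\mathbb Ee^{c|m|}<\infty$ for some $c>0$.

*Proof.* Induction from the leaves gives

$$\sigma_1=\sum_j\big(x_j(0)+\omega_j(0)\big)+\frac1B\sum_{j\ne1}\omega_j(t_j).$$

Given $\sigma_1$, the variable $x^\star$ has mean $\sigma_1/N$ and variance at most $\Delta^2/4$. Hence it is unbiased, and

$$\mathrm{Var}(x^\star)\le\frac{2b^2(0)}N+\frac2{B^2N^2}\sum_{j\ne1}b^2(t_j)+\frac{\Delta^2}4.$$

Take $B$ large and $\Delta$ small. Finally, $|m|\le|\sigma_1|/(N\Delta)+1$, and $\sigma_1$ is an affine function of finitely many Laplace variables. ∎

**Theorem 3.2.** If $I(\infty)=\infty$, Algorithm 1 achieves unbiased mean-square bipartite consensus. Moreover, almost surely $x_i(k)=x^\star$ for all $i$ and all large $k$.

*Proof.* Let $\zeta_{j,r}=W_r^{-1}\sum_{k_r\le t<k_{r+1}}w(t)\omega_j(t)$ and $\theta_{j,r}=[\zeta_{j,r}/\Delta]$. From time $k_0$ on, all states lie in $\Delta\mathbb Z$. Therefore $x_i(k_{r+1})=x_{p(i)}(k_r)+\Delta\theta_{p(i),r}$ for $i\ne1$. For $r\ge D$, iteration gives

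$$x_i(k_r)-x^\star=\Delta\sum_{d=1}^{d_i}\theta_{p^d(i),\,r-d}. \tag{5}$$

Since $w^2b^2\le\min\{1,w\}$, for $|\lambda|\le1/2$ we have

$$\mathbb Ee^{\lambda w(t)\omega_j(t)}=\big(1-\lambda^2w^2(t)b^2(t)\big)^{-1}\le e^{2\lambda^2w(t)}.$$

Take $\lambda=\min\{1/2,\Delta/8\}$. Chernoff's bound gives $\mathbb P(|\zeta_{j,r}|\ge u)\le2e^{-\lambda uW_r/2}$ for $u\ge\Delta/2$. Also $W_r\ge I(k_r)\ge2^rI(k_0)$. Thus

$$\mathbb P(\theta_{j,r}\ne0)\le\mathbb E\theta_{j,r}^2\le2\sum_{n\ge1}n^2e^{-\lambda n\Delta W_r/4}\le Ce^{-cI(k_r)}. \tag{6}$$

The last bound is summable in $r$. Both claims follow from (5), (6) and the Borel–Cantelli lemma. ∎

We turn to Algorithm 2. Call a level $\ell\ge1$ *good* if $|M|\le T_\ell^2$ and, in every frame containing a link of level $\ell$, all noises have absolute value below $T_\ell^3/4$. There are fewer than $N$ such frames, and $b(k)\le T_\ell$ in each of them.

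Let $\Lambda$ be the least level from which all levels are good. By Theorem 3.1, the Laplace tail and a union bound,

$$\mathbb P(\Lambda>\ell)\le\sum_{\ell'\ge\ell}Ce^{-cT_{\ell'}^2}\le Ce^{-cT_\ell^2}. \tag{7}$$

**Lemma 3.1.** For each $n\ge2$:

(a) If $\ell(n,r)\ge\Lambda$ and $r\ge n-2$, then $R_n=M$ at the end of frame $r$.

(b) If $\ell(n,r)\ge\Lambda+1$ and $r\ge n-1$, then $R_n=M$ at the start of frame $r$, and link $n$ carries no pulse in that frame.

*Proof.* We use induction on $n$. Assume the hypothesis of (a), and put $\ell=\ell(n,r)$. Every link $n'<n$ satisfies the hypothesis of (b). Hence these links carry no pulse, and $R_{g(n)}=M$ at the start of the frame.

Every link $n'>n$ has level at most $\ell-1$, and $r\le\ell-1$. In any message, the pulses of these links and the baseline therefore contribute at most

$$NT_{\ell-1}^5\le T_{\ell-1}^6\le e^{3T_{\ell-1}}/4\le T_\ell^3/4,$$

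where we used $T_{\ell-1}\ge N\ge3$. The noise contributes less than $T_\ell^3/4$. So both decodings on link $n$ are exact.

If $R_n=M$ at the start, both emitted integers are zero and $R_n$ is unchanged. Otherwise $M$ is emitted, relayed and stored, because $0<|M|\le T_\ell^2$. This proves (a).

Under the hypothesis of (b), part (a) applies to frame $r-1$. Hence the first of the two cases occurs in frame $r$. ∎

**Theorem 3.3.** Suppose $\mathcal G$ has an odd cycle. For every positive sequence $b(\cdot)$, Algorithm 2 almost surely satisfies $x_i(k)=x^\star$ for all $i$ and all large $k$.

*Proof.* By (7), $\Lambda<\infty$ almost surely. If $r\ge\max\{N,\Lambda\}$, Lemma 3.1(b) applies to every link. All registers then equal $M$ and there are no pulses. Every state equals $x^\star$ once also $T_r\ge|x^\star|$. ∎

### C. Convergence rate

**Theorem 3.4.**

(a) If $I(\infty)=\infty$ and $\sup_{k\ge1}I(k+1)/I(k)<\infty$, then Algorithm 1 satisfies
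$$\mathbb E(x_i(k)-x^\star)^2\le Ce^{-cI(k)}.$$

(b) If $\mathcal G$ has an odd cycle and $\log^*b(k)-k/2$ is bounded above, then Algorithm 2 with suitable $T_\ell$ satisfies
$$\mathbb E(x_i(k)-x^\star)^2\le C/\mathrm{Tow}(k/2).$$

*Proof.* (a) Let $C_1$ be the supremum. The minimality of $k_{r+1}$ gives $I(k_{r+1})\le2C_1I(k_r)$. For $k_r\le k<k_{r+1}$ and $r\ge D$, it follows that $I(k)\le(2C_1)^{D+1}I(k_{r-D})$. Now apply (5) and (6).

(b) Take $T_\ell=\mathrm{Tow}(\ell+h)$. For a large integer $h$, (4) holds and $T_r\ge\mathrm{Tow}(k/2)$ in frame $r$. Since $T_{\ell+1}=e^{T_\ell}$, (7) gives

$$\mathbb P(\Lambda>\ell)\le CT_{\ell+1}^{-12}.$$

Let $r\ge N$. A pulse of level $\ell$ has size at most $T_\ell^5$. By Lemma 3.1(b), it vanishes unless $\Lambda>\ell-1$. Its second moment is thus at most $CT_\ell^{-2}\le CT_r^{-2}$.

The baseline equals $x^\star$ unless $\Lambda>r$ or $|x^\star|>T_r$. Its mean-square error is at most

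$$4T_r^2\,\mathbb P(\Lambda>r)+4\,\mathbb E\big((x^\star)^2\mathbf 1_{\{|x^\star|>T_r\}}\big)\le CT_r^{-2}.$$

Each state consists of one baseline and fewer than $N$ pulses, so (b) follows. ∎

Dense graphs allow a higher tower.

**Theorem 3.5.** Suppose $\mathcal G$ is complete, $N\ge2n+1$ for an integer $n\ge1$, and $\log^*b(k)-\frac n{n+1}k$ is bounded above. For every $\eta>0$, some controller has a limit $x^\star$ with the mean and variance bound of Theorem 3.1, and satisfies

$$\mathbb E(x_i(k)-x^\star)^2\le C\big/\mathrm{Tow}\big(\tfrac n{n+1}k\big).$$

*Proof.* **Step 1: Construction.** Run the aggregation with $\eta/2$. At time $k_0$, let agent 1 have state $B'm$ and the others state zero. All agents except agent 1 then know

$$m'=[y_1(k_0)/B']=m+[\omega_1(k_0)/B'].$$

The last term is independent of $m$, symmetric, and has second moment at most $8b^2(k_0)/B'^2$. For large $B'$, the redefined limit $x^\star=\Delta m'$ therefore has the required mean and variance, as well as an exponential moment. It remains to convey $m'$ to agent 1.

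Choose distinct agents $\mu_1,\dots,\mu_n,\nu_1,\dots,\nu_n$, all different from 1. Frame $r$ now consists of the times $k_0+(n+1)r+j$, called slots $j=1,\dots,n+1$. Put $T_\ell=\mathrm{Tow}(\ell+h)$, with $h$ so large that $T_{nr}$ dominates both $b(k)$ and $\mathrm{Tow}(nk/(n+1))$ in frame $r$.

Agent 1 and the $\mu_j$ keep a register $R$, initially zero. Agent 1 has state $\Delta R$. Every other agent has state $x^\star$ plus its pulse, if any. Agents $\mu_j,\nu_j$ emit at level $nr+j$, now with no bound on the emitted integer. Let $G_j$ and $H_j$ be the sums of the integers decoded in this frame from $\mu_1,\dots,\mu_j$ and $\nu_1,\dots,\nu_j$, respectively, with $G_0=H_0=0$.

- In slot $j$, agent $\mu_j$ emits $m'-R-G_{j-1}$.
- In slot $j+1$, agent $\nu_j$ emits $G_j-H_{j-1}$.
- At the end of the frame, $R$ becomes $R+H_n$.

Each rule uses only earlier messages of other agents.

**Step 2: Error bound.** Let $\theta_j,\theta'_j$ be the decoding errors for $\mu_j,\nu_j$. An error of level $\ell$ has the form $[Y/T_\ell^2]$ with $Y=(x^\star+\omega)/T_\ell$. These variables $Y$ have a uniformly bounded exponential moment. Hence the second moment of the error is at most

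$$4\,\mathbb E\big(Y^2\mathbf 1_{\{|Y|\ge T_\ell^2/2\}}\big)\le Ce^{-cT_\ell^2}\le CT_{\ell+1}^{-12}.$$

The rules give $G_j=m'-R+\theta_j$ and $H_j=G_j+\theta_j'$. So the updated register is $m'+\theta_n+\theta_n'$.

For $j\ge2$, the emitted integers are $-\theta_{j-1}$ and $\theta_j-\theta_{j-1}-\theta'_{j-1}$. For $j=1$, they are $m'-R$ and $m'-R+\theta_1$. Thus, in frames $r\ge1$, each integer emitted at level $\ell$ is a signed sum of at most three errors of level at least $\ell-1$. Its pulse has second moment at most $CT_\ell^{-6}$. Also $\mathbb E(R-m')^2\le CT_{nr+1}^{-12}$. All mean-square errors in frame $r$ are therefore at most $C/T_{nr}$. ∎

### D. Privacy analysis

**Theorem 3.6.** All the controllers above are $\epsilon$-differentially private with $\epsilon=\delta/b(0)$. No controller for (2) has a smaller privacy level.

*Proof.* For adjacent initial states, the densities of $y(0)$ have ratio at most $e^{\delta/b(0)}$. For $k\ge1$, our rules compute $x(k)$ from the seeds and earlier messages alone. Hence the whole message sequence is a fixed function of $y(0)$ and $(\xi,\omega(1),\omega(2),\dots)$. The latter collection is independent of $y(0)$, and its law does not depend on $x(0)$. Conditioning on it proves the first claim.

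Under any controller, the probabilities of $\{y_1(0)>\delta\}$ for $x_1(0)=\delta$ and $x_1(0)=0$ have ratio $e^{\delta/b(0)}$. This proves the second claim. ∎

**Remark 3.2.** Choosing $b(0)=\delta/\epsilon$ gives $\mathrm{Var}(x^\star)\le2\delta^2/(N\epsilon^2)+\eta$. Up to $\eta$, this is the optimum of [4], although the later noise may now grow. By Chebyshev's inequality, $\mathbb P(|x^\star-\mathbb Ex^\star|\le r)\ge1-s$ can be ensured whenever $sr^2>2\delta^2/(N\epsilon^2)$.

**Remark 3.3.** As in [5], the guarantee concerns the initial states. We do not claim that later states are hidden from an eavesdropper who knows the controller.

### E. Trade-off between noise growth and convergence rate

We now prove limits that apply to every controller in Definition 2.1.

For an initial state $v$, the controller defines $x_i^v(k)$ as a function of $v_i$, $\xi_i$ and the neighbors' messages before time $k$. We may evaluate this function on any message array. Let $\mathbb P_v$ be the closed-loop law of $(\xi,y)$. Let $\mathbb Q$ be the law of $(\xi,\omega)$, under which the agents hear pure noise. Put

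$$J_k^v=\sum_{t<k}w(t)\sum_i\big(1+x_i^v(t)^2\big),\qquad \mathrm{osc}^v(k)=\max_{i,j}|x_i^v(k)-x_j^v(k)|,$$

$$\mathrm{err}(k)=\max_{v\in\{0,1\}^N}\max_i\mathbb E_v(x_i(k)-x^\star)^2 .$$

For $v\in\{0,1\}^N$, Markov's inequality gives

$$\mathbb P_v(\mathrm{osc}^v(k)>a)\le4N\,\mathrm{err}(k)/a^2. \tag{8}$$

**Lemma 3.2.** Let $E$ be determined by $\xi,y(0),\dots,y(k-1)$, and suppose $J_k^v\le K$ on $E$. Then

$$\mathbb Q(E)\ge e^{-3K}\mathbb P_v(E)^2,\qquad \mathbb P_v(E)\ge e^{-3K}\mathbb Q(E)^2 .$$

*Proof.* The likelihood ratio of $\mathbb P_v$ to $\mathbb Q$ before time $k$ is

$$L_k=\exp\sum_{t<k}\sum_i\frac{|y_i(t)|-|y_i(t)-x_i^v(t)|}{b(t)}. \tag{9}$$

Given the past, the factors at time $t$ are independent under $\mathbb Q$. By direct integration, a factor with state $x$ and $u=|x|/b(t)$ has second moment $\frac23e^u+\frac13e^{-2u}$. This is at most $e^u$, and at most $e^{9u^2/8}$ by Hoeffding's lemma. Use the first bound if $b(t)<1$ and the second otherwise. In both cases the moment is at most $e^{3w(t)(1+x^2)}$.

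It follows that $\mathbb E_{\mathbb Q}(L_k^2e^{-3J_k^v})\le1$. By Cauchy–Schwarz,

$$\mathbb P_v(E)^2\le\mathbb Q(E)\,\mathbb E_{\mathbb Q}(L_k^2\mathbf 1_E)\le e^{3K}\mathbb Q(E).$$

By symmetry of the Laplace law, the same argument applies to $1/L_k$ under $\mathbb P_v$. ∎

**Lemma 3.3.** Suppose a controller achieves unbiased almost-sure or mean-square bipartite consensus. There are $K_0,C$ such that, for all $i$ and all large $k$, each of the events

$$\{x_i^{\mathbf 0}(k)<\tfrac13,\ J_k^{\mathbf 0}\le K_0I(k)\},\qquad\{x_i^{\mathbf 1}(k)>\tfrac23,\ J_k^{\mathbf 1}\le K_0I(k)\}$$

has $\mathbb Q$-probability at least $e^{-CI(k)}$.

*Proof.* Unbiasedness gives $\mathbb P_{\mathbf 0}(x^\star\le0)>0$. Hence $\liminf_k\mathbb P_{\mathbf 0}(x_i(k)<1/3)>0$.

The ratio $J_k^{\mathbf 0}/I(k)$ is a weighted average of the numbers $N+\|x(t)\|^2$. It is bounded in probability uniformly in $k$, since the trajectory is bounded almost surely or in mean square. For large $K_0$, the first event therefore has $\mathbb P_{\mathbf 0}$-probability bounded away from zero for large $k$. Apply Lemma 3.2, and absorb constants using $I(k)\ge I(1)>0$. The second event is treated in the same way. ∎

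**Theorem 3.7.** Suppose $\mathcal G$ has no odd cycle and a controller achieves unbiased almost-sure or mean-square bipartite consensus. Then $I(\infty)=\infty$, and $\mathrm{err}(k)\ge e^{-CI(k)}$ for all large $k$.

*Proof.* Let $\mathcal V_0,\mathcal V_1$ be the color classes, and let $v$ be the indicator vector of $\mathcal V_1$. As functions of $(\xi,y)$, the states $x^v$ coincide with $x^{\mathbf 0}$ on $\mathcal V_0$ and with $x^{\mathbf 1}$ on $\mathcal V_1$.

Fix $i\in\mathcal V_0$ and $j\in\mathcal V_1$. Let $E_0$ be the event that $x_i^v(k)<1/3$ and the agents of $\mathcal V_0$ contribute at most $K_0I(k)$ to $J_k^v$. Define $E_1$ likewise, using $x_j^v(k)>2/3$ and $\mathcal V_1$.

The event $E_0$ depends only on the seeds of $\mathcal V_0$ and the messages of $\mathcal V_1$. For $E_1$ the roles are reversed. So the two events are independent under $\mathbb Q$, and Lemma 3.3 gives $\mathbb Q(E_0\cap E_1)\ge e^{-CI(k)}$. On this intersection $J_k^v\le2K_0I(k)$. By Lemma 3.2,

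$$\mathbb P_v(\mathrm{osc}^v(k)>1/3)\ge e^{-CI(k)}.$$

The left side tends to zero, so $I(\infty)=\infty$. The rate bound follows from (8). ∎

For the remaining lemmas, fix a controller achieving unbiased mean-square consensus, and assume $b_*:=\inf_kb(k)>0$. Then

$$C_0:=\sup_k\max_{v\in\{0,1\}^N}\mathbb E_v\|x(k)\|^2<\infty.$$

Set $\kappa=1/2$ if $\mathcal G$ has no cycle of length 3 or 5, and $\kappa=1$ otherwise.

**Lemma 3.4.** Start from $v\in\{0,1\}^N$ and feed the controller the messages $f(t)+\omega(t)$, where $f(t)$ is a measurable function of $\xi,\omega(0),\dots,\omega(t-1)$. Let $\hat x$ be the resulting states, and let $\Gamma_k=\sum_{t<k}\|f(t)-\hat x(t)\|_1/b(t)$. Then, for $K\ge0$,

$$\mathbb P\big(\|\hat x(k)\|_\infty>e^K,\ \Gamma_k\le K\big)\le C_0e^{-K}.$$

*Proof.* The sequence $\hat x$ is the closed-loop trajectory driven by the noise $\hat\omega=\omega+f-\hat x$. Fix $\xi$. On the first $k$ time steps, the map $\omega\mapsto\hat\omega$ shifts each vector by a function of the earlier ones. It is therefore a bijection preserving Lebesgue measure.

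Where $\Gamma_k\le K$, the Laplace density at $\omega$ is at most $e^K$ times the density at $\hat\omega$. The probability in question is thus at most $e^K\,\mathbb P_v(\|x(k)\|_\infty>e^K)\le C_0e^{-K}$. ∎

The next lemma limits how fast the states can grow when the agents hear pure noise.

**Lemma 3.5.** Let $U_0\ge\max\{2,4N/b_*\}$ and $U_{\ell+1}=e^{U_\ell^2}$. There is $C_2$, independent of $U_0$, such that for all $v\in\{0,1\}^N$,

$$\mathbb Q\big(\|x^v(k)\|_\infty\le U_{\lfloor\kappa k\rfloor+3}\ \text{for all }k\big)\ge1-C_2/U_0 .$$

*Proof.* We have $U_\ell\ge2^\ell U_0$. Hence

$$2Nk/b_*\le U_\ell\quad\text{whenever }k\le2\ell+2. \tag{10}$$

All runs below use the same $v,\xi,\omega$. Let $x^\circ$ be the run with $f=0$. It has the law of $x^v$ under $\mathbb Q$.

**Case 1: $\kappa=1$.** Initially $\|x^\circ(0)\|_\infty\le U_0$. If $\|x^\circ(t)\|_\infty\le U_t$ for all $t<k$, then $\Gamma_k\le U_{k-1}^2$ by (10). By Lemma 3.4, this bound first fails at time $k$ with probability at most $C_0/U_k$. Summing over $k\ge1$ gives at most $C_0/U_0$. This argument is valid on every graph.

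**Case 2: $\kappa=1/2$.** Case 1 covers the times $k\le3$. Fix $k\ge4$ and put $\ell=\lfloor k/2\rfloor+3$. Let $A$ be the event that the asserted bounds hold before time $k$. On $A$,

$$\|x^\circ(t)\|_\infty\le U_{\ell-2}\ \ (t\le k-4),\qquad\|x^\circ(t)\|_\infty\le U_{\ell-1}\ \ (t\le k-2).$$

Define a run $x'$ by $f(t)=0$ for $t\le k-4$ and $f(t)=x'(t)$ afterwards. It agrees with $x^\circ$ through time $k-3$, and its cost $\Gamma$ is at most $U_{\ell-2}^2$ on $A$. Let $A'$ be the part of $A$ on which $\|x'(t)\|_\infty\le U_{\ell-1}$ for $t=k-2,k-1$. Lemma 3.4 gives

$$\mathbb P(A\setminus A')\le2C_0/U_{\ell-1}.$$

Fix an agent $i$. Let $\mathcal W_n$ be the set of endpoints of walks of length $n$ from $i$. A closed walk of length 5 contains a cycle of length 3 or 5, so $\mathcal W_2\cap\mathcal W_3=\emptyset$. Also $\mathcal W_1\subseteq\mathcal W_3$. Define a third run $x''$ by the following values of $f_j(t)$.

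| Time | $j\in\mathcal W_1$ | $j\in\mathcal W_2$ | other $j$ |
|---|---|---|---|
| $t\le k-4$ | $0$ | $0$ | $0$ |
| $t=k-3$ | $0$ | $x'_j(t)$ | $0$ |
| $t=k-2$ | $0$ | $x'_j(t)$ | $x''_j(t)$ |
| $t=k-1$ | $0$ | $x''_j(t)$ | $x''_j(t)$ |

This run agrees with $x^\circ$ through time $k-3$. It has three further properties.

- Agent $i$ hears only $\mathcal W_1$, which sends pure noise. Hence $x''_i(k)=x^\circ_i(k)$.
- An agent $j\in\mathcal W_1$ hears only agents of $\mathcal W_2$, whose messages through time $k-2$ are those of the run $x'$. Hence $x''_j(t)=x'_j(t)$ for $t\le k-1$.
- An agent $j\in\mathcal W_2$ hears only agents of $\mathcal W_3$, which send pure noise through time $k-3$. Hence $x''_j(k-2)=x^\circ_j(k-2)$.

On $A'$, it follows that $|f_j(t)-x''_j(t)|\le2U_{\ell-1}$ for all $j$ and $t<k$. By (10), the cost of $x''$ is at most $U_{\ell-1}^2$. Lemma 3.4 and the first property give

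$$\mathbb P\big(A',\ |x_i^\circ(k)|>U_\ell\big)\le C_0/U_\ell .$$

The asserted bound therefore first fails at time $k$ with probability at most $(N+2)C_0/U_{\ell-1}$. Summing over $k$ completes the proof. ∎

**Theorem 3.8.** Suppose $\inf_kb(k)>0$ and a controller achieves unbiased mean-square bipartite consensus. Let $\kappa=1/2$ if $\mathcal G$ has no cycle of length 3 or 5, and $\kappa=1$ otherwise. Then:

(a) $\log^*b(k)-\kappa k$ does not tend to $+\infty$.

(b) For large $k$, $\ \log^*(1/\mathrm{err}(k))\le\kappa k+\log^*k+O(1)$.

*Proof.* **Step 1: Disagreement under pure noise.** Take independent samples $(\xi,y)$ and $(\xi',y')$ from $\mathbb Q$. Transform the configuration $(\mathbf 0,\xi,y)$ into $(\mathbf 1,\xi',y')$ in $2N$ steps. First replace each sequence $y_i$ by $y_i'$. Then replace each pair $(0,\xi_i)$ by $(1,\xi_i')$.

Every configuration has a fixed initial state in $\{0,1\}^N$, and its seeds and messages have law $\mathbb Q$. Each step leaves some agent's state at time $k$ unchanged. Indeed, replacing $y_i$ does not affect agent $i$, and replacing $(0,\xi_i)$ affects no other agent.

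If all $2N+1$ configurations have oscillation at most $1/(12N)$, then $x_1(k)$ changes by at most $1/(6N)$ per step, and by at most $1/3$ in total. By Lemma 3.3 and independence, however, it starts below $1/3$ and ends above $2/3$ with probability at least $e^{-CI(k)}$. By a union bound, for each large $k$ there is $v\in\{0,1\}^N$ with

$$\mathbb Q\big(\mathrm{osc}^v(k)>1/(12N)\big)\ge\pi_k:=e^{-CI(k)}.$$

**Step 2: Return to the closed loop.** Choose any $U_0\ge\max\{2,4N/b_*,2C_2/\pi_k\}$. With $\mathbb Q$-probability at least $\pi_k/2$, this disagreement occurs and the bounds of Lemma 3.5 hold before time $k$. On that event, (9) gives $L_k\ge e^{-K_k}$, where

$$K_k=N\sum_{t<k}U_{\lfloor\kappa t\rfloor+3}/b(t).$$

By (8),

$$\mathrm{err}(k)\ge c\,\pi_ke^{-K_k}. \tag{11}$$

Moreover, $3U_{\ell+1}^2\le e^{3U_\ell^2}$, and hence

$$\log^*U_\ell\le\ell+\log^*(3U_0^2). \tag{12}$$

**Step 3: Proof of (a).** Suppose $\log^*b(k)-\kappa k\to+\infty$. Then $I(\infty)<\infty$. So $\pi_k$ is bounded away from zero, and one $U_0$ serves for all $k$.

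By (12), there is an integer $h\ge1$ with $U_{\lfloor\kappa t\rfloor+3}\le\tau_t:=\mathrm{Tow}(\kappa t+h)$. For large $t$ we have $b(t)\ge e^{\tau_t}$. Since $\sum_t\tau_te^{-\tau_t}<\infty$, the sequence $K_k$ is bounded. Then (11) contradicts $\mathrm{err}(k)\to0$.

**Step 4: Proof of (b).** Since $I(k)\le k/b_*$, we may take $U_0\le e^{Ck}$. By (10), $K_k\le U_{\lfloor\kappa k\rfloor+3}^2$. For large $k$, (11) then gives

$$1/\mathrm{err}(k)\le CU_0U_{\lfloor\kappa k\rfloor+4}\le U_{\lfloor\kappa k\rfloor+5}.$$

Now (b) follows from (12). ∎

Combining Theorems 3.1–3.8 gives the answer to the questions of Section II.

**Corollary 3.1.** Suppose Assumption 2.1 holds, $b(0)=\delta/\epsilon$ and $\eta>0$. Consider the controllers of Definition 2.1.

1. Unbiased almost-sure bipartite consensus is achievable if and only if $\sum_kb^{-2}(k)=\infty$ or $\mathcal G$ has an odd cycle.
2. If $\mathcal G$ has no odd cycle, unbiased mean-square bipartite consensus is achievable if and only if $\sum_kb^{-2}(k)=\infty$. If, in addition, $I(k+1)/I(k)$ is bounded, the optimal error is $e^{-\Theta(I(k))}$, with constants depending on the controller.
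3. If $\mathcal G$ has an odd cycle, unbiased mean-square bipartite consensus is achievable whenever $\log^*b(k)-k/2$ is bounded above, with error $O(1/\mathrm{Tow}(k/2))$.
4. If $\mathcal G$ has no cycle of length 3 or 5, it is not achievable when $\log^*b(k)-k/2\to+\infty$. On such graphs, if $\inf_kb(k)>0$, no controller improves the tower height $k/2$ of the error by more than $\log^*k+O(1)$.

In every achievable case listed, the controller can be chosen $\epsilon$-differentially private with $\mathrm{Var}(x^\star)\le2\delta^2/(N\epsilon^2)+\eta$. The impossibility statements do not assume privacy.

**Remark 3.4.** The restriction on short cycles cannot simply be dropped. By Theorem 3.5, the complete graph on five agents attains height $2k/3$. The same theorem shows that 1 is the smallest coefficient for which Theorem 3.8 holds on all graphs.

## IV. Example

The values in this section follow from the theorems; no simulation is used. Take $N=5$, $\delta=1$, $\epsilon=2.5$ and $b(k)=0.4(k+1)^\gamma$. Wherever our controllers apply, they give $\mathrm{Var}(x^\star)\le0.064+\eta$.

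Let $\mathcal G_1$ be the signed graph in the example of [5], a four-cycle with one pendant agent. Let $\mathcal G_2$ be a five-cycle with two negative edges. Both graphs have five edges and satisfy Assumption 2.1. The mean-square errors compare as follows.

| Noise growth | Best rate in [5] | Optimal on $\mathcal G_1$ | Optimal on $\mathcal G_2$ |
|---|---|---|---|
| $0\le\gamma<1/2$ | $O(k^{2\gamma-1})$ | $\exp(-\Theta(k^{1-2\gamma}))$ | $1/\mathrm{Tow}(k/2+o(k))$ |
| $\gamma=1/2$ | no rate given | $k^{-\Theta(1)}$ | $1/\mathrm{Tow}(k/2+o(k))$ |
| $\gamma>1/2$ | not covered | unbiased consensus impossible | $1/\mathrm{Tow}(k/2+o(k))$ |

The last column is unchanged if $b(k)$ grows like $e^k$ or $e^{e^k}$.

## V. Conclusion

On a known, connected, structurally balanced graph, the condition $\sum_kb^{-2}(k)=\infty$ is necessary for unbiased bipartite consensus exactly when there is no odd cycle. With an odd cycle, almost-sure consensus survives every noise sequence, and mean-square consensus survives tower growth. In both cases the privacy level is that of the first message alone.

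The exact tower height remains open for graphs containing a cycle of length 3 or 5, where we have placed its coefficient in $[1/2,1]$. Bounded inputs and unknown or switching graphs are also left for future work.
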